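# Near-Optimal Multi-Path Block Verification in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-path speculative sampling, a draft model proposes $K$ independent paths of $L$ tokens, and a verification algorithm keeps a prefix of one of them while preserving the target distribution. Thomas, Hidary and Pal (2026) characterized the best possible block efficiency by a program of exponential size, and gave a greedy algorithm with no guarantee relative to this optimum. We show that the optimum can be approached in polynomial time. For every $\varepsilon\in(0,1)$, we give a verification algorithm that preserves the target distribution exactly and attains a $1-\varepsilon$ fraction of the optimum on every instance. It evaluates the models at $(KL/\varepsilon)^{O(\varepsilon^{-3}\log(2/\varepsilon))}$ prefixes in expectation, whatever the vocabulary size. We also prove that no fully polynomial scheme exists in this query model. Already for two paths and six tokens, accuracy $\varepsilon=1/L$ requires $L^{\Omega(\log\log L)}$ evaluations.

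## 1. Introduction

Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) speeds up a large *target model* by letting a small *draft model* propose tokens. A verification algorithm keeps some of these tokens and adds one more, so that the output follows the target distribution. The expected number of tokens produced is its **block efficiency**.

For one draft path, **block verification (BV)** (Sun et al., 2024) is optimal and reads the models only along that path. For $K$ paths, Thomas et al. (2026) proved that an optimal algorithm selects one path at random and runs BV against the law of the selected path. Their theorem leaves three computational obstacles. The best law solves a program over all paths. No efficient rule is given for selecting a path with that law. Finally, BV needs the exact probabilities of the law.

We remove all three obstacles at an arbitrarily small loss in block efficiency. Our results are the following.

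- **Simulated Block Verification.** Any selection rule that can be run can also be verified exactly, without computing its law. The overhead is polynomial (Theorem 3.2).
- **Multi-Path Approximation Scheme.** For each fixed $\varepsilon$, a valid algorithm attains $1-\varepsilon$ times the optimum in expected time polynomial in $K$ and $L$ and linear in the vocabulary size. We assume nothing about the two models (Theorem 4.4).
- **Probe Lower Bound.** For every $K\ge2$, the number of model evaluations cannot be polynomial in both $L$ and $1/\varepsilon$. This needs no complexity assumption (Theorem 5.4).

These results concern the information-agnostic problem of Thomas et al., in which the verifier may consult both models away from the drafts. Such evaluations are expensive in deployment, and we claim no wall-clock speedup.

## 2. Background

### 2.1 Single-Path

Let $p$ and $q$ be the target and draft models on a finite vocabulary $\mathcal V$. Elements of $\mathcal V^{\le L}$ are *prefixes*, and elements of $\mathcal V^L$ are *paths*. Write $v\preceq u$ if $u$ extends or equals $v$. In that case $p(u|v)$ is the product of the next-token probabilities from $v$ to $u$, and $p(u)=p(u|\emptyset)$.

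For a measure $s$ on paths, $s(v)$ is the mass of the paths extending $v$. An *antichain* is a set of pairwise incomparable prefixes. We write $f(T)=\sum_{v\in T}f(v)$, and define

$$f_s(u)=\min_{v\preceq u}s(v)\,p(u|v),\qquad F(s)=\sum_{u\in\mathcal V^{\le L}}f_s(u).$$

The function $F$ is nonnegative and concave. When $s$ is a distribution, $F(s)$ is the block efficiency of BV with draft law $s$.

### 2.2 Multi-Path

A $K$-path verification algorithm receives $K$ independent paths from $q$. It is **valid** if it has two properties.

- **Prefix-matching:** it returns a prefix $X_{1:\tau}$ of some draft, followed by one token.
- **Target-matching:** extending its output to length $L+1$ by fresh sampling from $p$ gives a sequence with law $p$.

Let $\mathrm{OPT}\ge1$ be the largest value of $\mathbb E[\tau+1]$ among valid algorithms with full knowledge of $p$ and $q$. A *selection rule* $\Gamma$ picks one draft, possibly at random. The law $q^\Gamma$ of its choice is the *skewed draft distribution*.

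**Theorem 2.1** (Thomas et al., 2026, Theorem 4.6). $\mathrm{OPT}=\max_\Gamma F(q^\Gamma)$.

Put $\psi(z)=1-(1-z)^K$. A rule can only select a path that was drafted. For every antichain $T$ and every $m\in[0,K]$, we have

$$q^\Gamma(T)\le\psi(q(T)),\qquad \psi(m/K)\ge1-e^{-m}\ge\frac m{1+m}.\tag{1}$$

**Cost.** A **probe** at $v$ returns $p(\cdot|v)$ and $q(\cdot|v)$. It is *off-path* if $v$ is not a prefix of a draft. Our algorithms access the models only by probes. Running times assume unit-cost real arithmetic and exact uniform and exponential random variables.

**One-step solvers.** Sun et al. (2023) formulate one-token verification as optimal transport and give a $(1-1/e)$-approximation. Khisti et al. (2025) introduce the decomposition into selection and verification for this case, and Hu et al. (2025) compute its optimal value. Applying such solvers token by token need not attain $\mathrm{OPT}$, even for $K=1$.

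**Multi-step algorithms.** Traversal verification (Weng et al., 2025) and the greedy algorithm of Thomas et al. extend BV to several paths. UniVer (Weng et al., 2026) is optimal at each node, given a prefix acceptance probability and its own drafting scheme. Its authors leave open the construction and cost of a globally optimal verifier. SpecTr-GBV (Lin et al., 2026) states optimality among conditionally independent couplings. It modifies the target in later rounds, so its validity requirement differs from ours. We know of no earlier $(1-\varepsilon)$-approximation to $\mathrm{OPT}$ with cost polynomial in $L$.

**Borrowed tools.** Section 3 combines the gamma estimator of Huber (2013), the cancellation of unknown constants by auxiliary variables (Møller et al., 2006), and a Bernoulli race (Dughmi et al., 2017). Section 4 uses the Prod update of Cesa-Bianchi et al. (2007). It evaluates iterates by recursive simulation, as Cetin et al. (2025) and Zhang and Jaillet (2025) do for multistage stochastic optimization. Our problem additionally requires exact validity, and relative error with a recursion depth independent of $K$ and $L$.

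## 3. Simulated Block Verification

We first show how to run BV when the skewed draft can only be simulated.

**Definition 3.1.** Let a selection rule have law $r$, and let $q(v)>0$. Its **selection coin** at $v$ is the following experiment. Extend $v$ to a path using $q$, insert it at a uniform position among $K-1$ fresh drafts, and run the rule. The coin succeeds if the inserted draft is selected. Its success probability is

$$\alpha(v)=\frac{r(v)}{Kq(v)}.$$

Fix a rule $\Gamma$ and $\delta\in(0,1)$. Consider the mixed rule that picks a uniform draft with probability $\delta$ and otherwise follows $\Gamma$. Its law is $r=(1-\delta)q^\Gamma+\delta q$, so its coins have $\alpha(v)\ge\delta/K$. Set $\alpha(v)=1$ when $q(v)=0$.

Let $\gamma_{n,\alpha}$ be the gamma density with shape $n$ and rate $\alpha$. If each coin flip takes an independent $\mathrm{Exp}(1)$ time, the time of the $n$-th success has density $\gamma_{n,\alpha(v)}$. We can therefore sample this density with at most $nK/\delta$ flips in expectation.

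Take $n=1+\lceil16L/\delta^2\rceil$. We extend each token $a$ to a triple $z=(a,G,H)$, with draft and target kernels

$$\tilde r(z|v)=r(a|v)\,\gamma_{n,\alpha(va)}(G)\,\gamma_{n+1,\alpha(v)}(H),$$

$$\tilde p(z|v)=p(a|v)\,\gamma_{n+1,\alpha(va)}(G)\,\gamma_{n,\alpha(v)}(H).$$

We have $r(a|v)=q(a|v)\alpha(va)/\alpha(v)$ and $\gamma_{n+1,\alpha}(t)=(\alpha t/n)\gamma_{n,\alpha}(t)$. The unknown quantities therefore cancel in the likelihood ratio:

$$\rho(z|v):=\frac{\tilde r(z|v)}{\tilde p(z|v)}=\frac{q(a|v)}{p(a|v)}\cdot\frac HG.\tag{2}$$

**Algorithm 1: Simulated Block Verification**

1. Select $X$ by the mixed rule. For each $i$, extend $X_i$ to $Z_i$ by drawing the two gamma variables of $\tilde r(\cdot|X_{1:i-1})$.
2. Set $w_0=1$ and $w_i=\min\{1,\,w_{i-1}/\rho(Z_i|X_{1:i-1})\}$.
3. With probability $w_L$, return $X$ and a token from $p(\cdot|X)$. Otherwise enter stage $L-1$.
4. In stage $i$, repeat the following trial. With probability $1-w_i$, move to stage $i-1$. Otherwise draw $Z\sim\tilde p(\cdot|X_{1:i})$, and with probability $(1-\rho(Z|X_{1:i})/w_i)^+$ return $X_{1:i}$ and the token of $Z$.

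**Theorem 3.2.** *For every selection rule $\Gamma$, Algorithm 1 is valid and has block efficiency at least $(1-\delta)^2F(q^\Gamma)$. It runs the mixed rule $O(KL^2/\delta^3)$ times in expectation, with $O(KL)$ additional probes per run.*

The proof is in Appendix A. Since validity holds for every $\Gamma$, sampling errors inside $\Gamma$ can affect only the efficiency.

## 4. Multi-Path Approximation Scheme

It remains to find a nearly optimal rule that can be run quickly. We need two facts about mass on the prefix tree.

**Definition 4.1.** A function $f\ge0$ on prefixes is a **subflow** if $f(v)\ge\sum_af(va)$ whenever $|v|<L$. It is **admissible** if $f(\emptyset)\le1$ and $f(va)\le f(v)p(a|v)$.

Admissible functions are subflows, and so is the minimum of two subflows. A subflow satisfies $f(T)\le f(\emptyset)$ on antichains. For a distribution $s$, the largest admissible function below $s$ is $f_s$.

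**Lemma 4.2.** *Let $f$ be a subflow.*

*(a) If $\lambda$ is a measure on paths and $f\le\lambda$, there is a measure $\lambda'$ with $f\le\lambda'\le\lambda$ and $\lambda'(\emptyset)=f(\emptyset)$. The value $\lambda'(v)$ is computable from $f$ and $\lambda$ at the prefixes of $v$ and their siblings.*

*(b) Let $\nu\le Kq$ be a measure, and mark each draft $x$ independently with probability $\nu(x)/(Kq(x))$. Suppose $f(T)\le\psi(\nu(T)/K)$ for all antichains $T$. Then some rule selects a marked draft or abstains, and selects an extension of each $v$ with probability at least $f(v)$.*

See Appendix B. The rule we construct repeatedly raises the weights of drafts that pass through a minimizer in the definition of $F$. Two preliminary steps, eligibility and flags, make the number of rounds independent of $K$ and $L$ respectively. Fix $\delta\le1/28$, and put

$$\zeta=\frac{\delta}{K(L+1)^2},\qquad N=\left\lceil\delta^{-3}\log(1+\delta^{-2})\right\rceil.$$

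**Eligibility.** Lemma 4.2(a) gives a measure $\nu$ with

$$\min\{Kq,\;p/\delta^2\}\le\nu\le Kq,\qquad \nu(\emptyset)\le\delta^{-2}.\tag{3}$$

Declare each draft $x$ *eligible* independently with probability $\nu(x)/(Kq(x))$. The expected number of eligible drafts extending $v$ is then $\nu(v)$.

**Scale.** Define

$$\bar f=\min\{p,f_{Kq}\},\qquad S(v)=\sum_{u\succeq v}\bar f(u),\qquad U=S(\emptyset).$$

The function $\bar f$ is admissible and at most $\nu$, and $S$ is a subflow. A *rollout* from $v$ is a path $Y$ obtained by extending $v$ with $p$. When $\nu(v)>0$,

$$\sum_{v\preceq u\preceq Y}\frac{\bar f(u)}{\nu(v)\,p(u|v)}$$

lies in $[0,L+1]$ and has mean $S(v)/\nu(v)$. Taking $v=\emptyset$ and omitting $\nu(v)$ gives an unbiased estimate of $U$ in $[1,L+1]$.

By Hoeffding's inequality, polynomially many rollouts estimate $U$ within $1/2$ with probability at least $1-\delta$. Add $1/2$ to the estimate and call the result $\hat U$. Then $U\le\hat U\le2U$ with probability at least $1-\delta$. We compute $\hat U$ once, independently of the drafts, and set

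$$C=\hat U/\delta,\qquad\eta=\delta/(4C).$$

**Flags.** For an eligible draft, estimate $S(v)/\nu(v)$ at all of its prefixes. Use polynomially many rollouts, so that all errors are at most $1$ with probability at least $1-\zeta$. *Flag* the draft if some estimate exceeds $2C$. Different drafts use independent randomness.

**Scores.** Suppose the rule $\Gamma_t$ has been defined, and let $r_t$ be its law. Given a prefix $u$, estimate $r_t(v)$ for each $v\preceq u$ by $Kq(v)$ times the mean of $\lceil\zeta^{-2}\rceil$ selection coins for $\Gamma_t$. Use the estimate $0$ if $q(v)=0$. Let $\kappa_t(u)$ be the shortest $v\preceq u$ that minimizes the estimated value of $r_t(v)p(u|v)$. Define

$$y_t(v)=\sum_{u\succeq v}p(u|v)\,\mathbb P(\kappa_t(u)=v),\qquad g_t(x)=\sum_{v\preceq x}y_t(v).$$

To estimate $g_t(x)$, draw a rollout $Y$ from each $v\preceq x$. Count the $u$ with $v\preceq u\preceq Y$ for which a fresh sample of $\kappa_t(u)$ equals $v$. The total count lies in $[0,(L+1)^2]$ and has mean $g_t(x)$. The *score* $\hat g_t(x)$ averages $(L+1)^4$ independent counts, so its variance is at most $1$.

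**Algorithm 2: Selection Rule $\Gamma_t$**

1. Determine which drafts are eligible and which are flagged.
2. If some draft is flagged, select the first flagged draft.
3. Otherwise, if some draft is eligible, compute fresh scores. Select an eligible draft $x$ with probability proportional to $\prod_{j<t}(1+\eta\hat g_j(x))$.
4. Otherwise, select the first draft.

**Lemma 4.3.** *If $U\le\hat U\le2U$, then $\frac1N\sum_{t=1}^NF(r_t)\ge(1-25\delta)\,\mathrm{OPT}$.*

Our verifier is Algorithm 1, applied to the rule that draws $t\in\{1,\dots,N\}$ uniformly and runs $\Gamma_t$.

**Theorem 4.4.** *For all $K\ge2$, $L\ge1$ and $\varepsilon\in(0,1)$, there is a $K$-path verification algorithm that, for every $p$ and $q$, is valid and satisfies*

$$\mathbb E[\tau+1]\ge(1-\varepsilon)\,\mathrm{OPT}.$$

*It makes $(KL/\varepsilon)^{O(\varepsilon^{-3}\log(2/\varepsilon))}$ probes in expectation, with an absolute implied constant. Its expected running time is $|\mathcal V|$ times a bound of the same form.*

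Appendix C proves Lemma 4.3 and Theorem 4.4.

## 5. Probe Lower Bound

For $K=1$, BV attains $\mathrm{OPT}$ with no off-path probes. For $K\ge2$, we show that the degree of the polynomial in Theorem 4.4 cannot be a constant if $1/\varepsilon$ is part of the input. The hard instances encode a problem in which extra draft mass is bought at a fixed price.

**Definition 5.1.** A **budget tree** is a finite rooted tree with weights $w(v)\ge0$ and offsets $o(v)\in[1/4,3/4]$. The offset of an internal node is at least the average offset of its children. Let $P(v)$ be the probability that a uniform downward walk from the root visits $v$.

A **solution** is a pair of functions $D\in[0,1]$ and $b\ge0$ on the nodes such that:

- $D$ is nonincreasing along downward edges;
- at each internal node, $b$ equals the average of $b$ over the children;
- $D\le o+b$.

Its *reward* is $R=\sum_vP(v)w(v)D(v)$. The *value* of the tree at price $\pi$ is the maximum of $R-\pi\,b(\mathrm{root})$ over solutions.

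Fix integers $d,k\ge1$, and put $n=k2^k$. For $0\le j\le d$, set

$$\sigma_j=\frac{4^{-j}}{16d},\qquad a_j=\frac{96^{-j}}4,\qquad o_j=\frac12+j\sigma_0,$$

$$\beta_j=\sum_{i=1}^j\sigma_i,\qquad\pi_j=\frac54+7\sum_{i=1}^ja_i.$$

We define random budget trees, called *gadgets*, with a level $j$ and a type $\theta\in\{0,1\}$. Unspecified weights are zero.

**Level $0$.** The root has offset $o_0$. Its two children are leaves with weight $1$ and offsets $o_0\pm\theta\sigma_0$.

**Level $j+1$.** The root has two children. One is a leaf of weight $\pi_j$, called the *sink*. The other is the root of a complete $4$-ary *search tree* of depth $2n$. Each bottom node of the search tree, called a *terminal*, has weight $a_j/3$. Its only child is the root of a level-$j$ gadget. All new nodes have offset $o_{j+1}$.

The types of the lower gadgets are assigned using the arrays

$$A_0=\begin{pmatrix}1&1&1&0\\1&1&1&0\\1&0&0&0\\1&0&0&0\end{pmatrix},\qquad A_1=\begin{pmatrix}1&1&1&1\\1&1&1&1\\0&0&0&0\\0&0&0&0\end{pmatrix}.$$

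Draw $t\in\{1,\dots,n\}$ uniformly. Each search node at depth $2t-2$ flips an independent fair coin to choose $A_\theta$ or its complement. It labels its $16$ grandchildren with this array, one row per child. Each terminal inherits the label of its depth-$2t$ ancestor, and this label is the type of its gadget. Given the labels, the lower gadgets are independent.

The two types differ only in whether the label is determined in one step or in two, at a hidden depth. This changes the value but is hard to detect.

**Lemma 5.2.** *Let $\Delta=a_d\sigma_d=384^{-d}/(64d)$. At one of the two prices $\pi=\pi_d\pm a_d$, the value of a level-$d$ gadget is a number $V_\theta$ depending only on its type, and $|V_1-V_0|\ge\Delta$. The value is attained by a solution with $b\le1/8$.*

The only random data in a gadget are the types of its level-$0$ gadgets. An *inspection* reveals one of these types.

**Lemma 5.3.** *Suppose a procedure identifies the type of a random level-$d$ gadget with probability at least $2/3$ for both types. Then it makes at least $(k/2)^d/3$ inspections in expectation.*

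Embedding the gadgets in the multi-path problem gives the lower bound.

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. For each $K\ge2$, there are $L_0$ and $\varepsilon_0>0$ such that the following holds whenever $L\ge L_0$ and $1/L\le\varepsilon\le\varepsilon_0$. Suppose an algorithm is valid and attains $(1-\varepsilon)\mathrm{OPT}$ for all $p,q$ on six tokens. Then on some instance it makes at least*

$$(1/\varepsilon)^{c\log\log L}$$

*off-path probes in expectation. In particular, no bound polynomial in $L$, $|\mathcal V|$ and $1/\varepsilon$ is possible.*

The proofs are in Appendices D, E and F.

## 6. Conclusion

Optimal multi-path verification has an exactly valid polynomial-time approximation scheme, and it has no fully polynomial scheme in the probe model. Our two bounds remain far apart in their dependence on $\varepsilon$. We do not know whether $h(\varepsilon)\cdot\mathrm{poly}(K,L)$ probes suffice for some function $h$. The exponent in Theorem 4.4 is too large for practical use, and we report no experiments.

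## Impact Statement

This work is theoretical. Its verification algorithms leave the output distribution of the target model unchanged.

## References

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

Cetin, S., Chen, Y., and Goldberg, D. A. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

Chen, C., et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

Dughmi, S., Hartline, J., Kleinberg, R., and Niazadeh, R. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

Gale, D. A theorem on flows in networks. *Pacific Journal of Mathematics*, 1957.

Hu, Z., et al. Towards optimal multi-draft speculative decoding. *ICLR*, 2025.

Huber, M. An unbiased estimate for the mean of a {0,1} random variable with relative error distribution independent of the mean. arXiv:1309.5413, 2013.

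Khisti, A., et al. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. *ICLR*, 2025.

Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. *ICML*, 2023.

Lin, Y., Sheng, J., Cai, Q., and Zhou, F. SpecTr-GBV: Multi-draft block verification accelerating speculative decoding. arXiv:2604.25925, 2026.

Møller, J., Pettitt, A. N., Reeves, R., and Berthelsen, K. K. An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika*, 2006.

Sun, Z., et al. SpecTr: Fast speculative decoding via optimal transport. arXiv:2310.15141, 2023.

Sun, Z., et al. Block verification accelerates speculative decoding. arXiv:2403.10444, 2024.

Thomas, R., Hidary, D., and Pal, A. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.

Weng, Y., et al. Traversal verification for speculative tree decoding. *NeurIPS*, 2025.

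Weng, Y., Hu, Q., and Yairi, T. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543, 2026.

## A. Proof of Simulated Block Verification

We prove Theorem 3.2. By construction, $Z_{1:L}$ is generated by the kernel $\tilde r$.

**Acceptance probabilities.** We show by backward induction on $i$ that, given $Z_{1:i}$, the algorithm moves to stage $i-1$ with probability $1-w_i$. For $i=L$, this is step 3.

For $i<L$, condition on $Z_{1:i}$ and take both kernels at $X_{1:i}$. By the induction hypothesis, stage $i$ is entered with probability

$$e_i=1-\int\min\{\tilde r,w_i\tilde p\}=1-w_i+\int(w_i\tilde p-\tilde r)^+.$$

A single trial in this stage moves on with probability $1-w_i$ and returns $z$ with density $(w_i\tilde p-\tilde r)^+(z)$. So each trial ends the stage with the same probability $e_i$.

If $e_i>0$, the probability of entering the stage cancels the normalization $1/e_i$ from repeating trials. Given $Z_{1:i}$, it follows that:

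- the algorithm moves to stage $i-1$ with probability $1-w_i$;
- it returns $z$ in stage $i$ with density $(w_i\tilde p-\tilde r)^+(z)$;
- it performs at most one trial in stage $i$ in expectation.

If $e_i=0$, all three quantities vanish and the statements still hold. This completes the induction. Since $w_0=1$, the algorithm returns an output almost surely, and $\mathbb P(\tau\ge i\mid Z_{1:i})=w_i$.

**Validity.** Prefix-matching is immediate. For $i<L$, given $Z_{1:i}$, the event that $\tau\ge i$ and the next extended output token is $z$ has density

$$\min\{\tilde r,w_i\tilde p\}(z)+(w_i\tilde p-\tilde r)^+(z)=w_i\tilde p(z).$$

So, given $\tau\ge i$ and $X_{1:i}=v$, the next output token has law $p(\cdot|v)$. For $i=L$, this holds by step 3. On the event $\tau<i$, token $i+1$ of the completed sequence is freshly drawn from the target. Thus every token has the target law given its predecessors, which is target-matching.

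**Efficiency.** Fix $u$ of length $i$ with $p(u),q(u)>0$. Other prefixes have $f_r(u)=0$. Write $\rho_j=\rho(z_j|u_{1:j-1})$. Unrolling the recursion for $w_i$ gives

$$w_i\,\tilde r(z_{1:i})=\tilde p(z_{1:i})\min_{0\le k\le i}\prod_{j\le k}\rho_j.$$

Under $\tilde p$, given the tokens $u$, equation (2) reads

$$\rho_j=\frac{r(u_j|u_{1:j-1})}{p(u_j|u_{1:j-1})}\,\xi_j,\qquad\xi_j=\frac{\alpha(u_{1:j-1})H_j}{\alpha(u_{1:j})G_j}.$$

The $\xi_j$ are independent. Each is a ratio of independent unit-rate gamma variables of shapes $n$ and $n+1$. Hence $\mathbb E\xi_j=1$ and $\mathbb E\xi_j^2=1+2/(n-1)$.

Doob's inequality for the martingale $M_k=\xi_1\cdots\xi_k$ gives

$$\mathbb E\max_{k\le i}|M_k-1|\le2\sqrt{\left(1+\tfrac2{n-1}\right)^L-1}\le2\sqrt{e^{\delta^2/8}-1}\le\delta.$$

Therefore

$$\mathbb P(\tau\ge i,\,X_{1:i}=u)=\mathbb E\min_{0\le k\le i}r(u_{1:k})\,p(u|u_{1:k})\,M_k\ge(1-\delta)f_r(u).$$

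Summing over $u$ gives $\mathbb E[\tau+1]\ge(1-\delta)F(r)$. By concavity, $F(r)\ge(1-\delta)F(q^\Gamma)$.

**Cost.** Step 1 draws $2L$ gamma variables, and step 4 draws at most $2L$ in expectation. Given the past, each draw needs at most $(n+1)K/\delta$ coin flips in expectation. Each flip uses one run of the mixed rule and $O(KL)$ further probes. ∎

## B. Proof of Thinning and Selection

We prove Lemma 4.2.

(a) Set $\lambda'(\emptyset)=f(\emptyset)$ and proceed downward. If $f(v)\le\lambda'(v)\le\lambda(v)$, then

$$\sum_af(va)\le\lambda'(v)\le\sum_a\lambda(va).$$

So there is a $t\in[0,1]$ for which the numbers $\lambda'(va)=(1-t)f(va)+t\lambda(va)$ sum to $\lambda'(v)$.

(b) Give each prefix $v$ the demand $f(v)-\sum_af(va)$, or $f(v)$ if $|v|=L$. The demands at and below $v$ sum to $f(v)$. Give each outcome of the drafts and marks a supply equal to its probability. An outcome may serve $v$ if it has a marked draft extending $v$.

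By Gale (1957), all demands can be met provided that every set of prefixes has demand at most the supply that may serve it. If $T$ is the antichain of minimal elements of the set, its demand is at most $f(T)$ and this supply is $\psi(\nu(T)/K)$. So the demands can be met.

Given an outcome, choose $v$ with probability equal to the fraction of the supply sent to $v$, and select a marked draft extending $v$. Abstain with the remaining probability. ∎

## C. Proof of the Approximation Scheme

Condition on a value of $\hat U$ in $[U,2U]$. Let $r^*$ be a skewed draft distribution attaining the maximum in Theorem 2.1, and put

$$f^*=f_{r^*},\qquad f=(1-5\delta)f^*.$$

Since $r^*\le Kq$, we have $f^*\le\bar f\le\nu$.

By (1), $\bar f(T)\le\min\{1,Kq(T)\}\le2\psi(q(T))$ on antichains. Apply Lemma 4.2(b) with every draft marked, and replace abstentions by arbitrary choices. This gives a rule whose law dominates the admissible function $\bar f/2$. Hence

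$$U\le2\,\mathrm{OPT}.\tag{4}$$

### C.1 Heavy Prefixes

Call $v$ *heavy* if $S(v')>3C\nu(v')$ for some $v'\preceq v$, and *light* otherwise. Every prefix of a light prefix is light.

Suppose the estimates for an eligible draft are accurate. Since $C\ge1$, the draft is flagged if it is heavy. It is flagged only if it has a prefix with $S(v)>C\nu(v)$. The minimal such prefixes have total $\nu$-mass at most $U/C\le\delta$, because $S$ is a subflow. So the expected number of flagged drafts is at most $\delta+K\zeta\le2\delta$.

A flagged draft is selected whenever no other draft is flagged. By independence, for every $t$ and every heavy $v$,

$$r_t(v)\ge(1-\zeta)(1-2\delta)\,\nu(v)\ge f(v).\tag{5}$$

### C.2 A Comparison Rule

**Lemma C.1.** *There is a rule $\Gamma'$ that selects the first flagged draft if there is one, and otherwise selects an eligible draft or abstains. The sub-probability law $s$ of its choice satisfies $s\ge f$ everywhere, and $s(v)\ge S(v)/(4C)$ for light $v$.*

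*Proof.* Let $T$ be an antichain and let $m=\nu(T)$. Split $T$ according to which term attains the minimum in (3). Use $f^*\le r^*$ and (1) on the first part, and $f^*\le p$ on the second. This gives

$$f^*(T)\le\psi(m/K)+\delta^2m.$$

If $m\le1/\delta$, then $\delta^2m\le2\delta\,\psi(m/K)$ by (1). If $m>1/\delta$, then $f^*(T)\le1\le(1+\delta)\psi(m/K)$. In both cases, $(1-2\delta)f^*(T)\le\psi(m/K)$. So Lemma 4.2(b) gives a rule $\Gamma^*$ that selects only eligible drafts and whose law dominates $(1-2\delta)f^*$.

Apply Lemma 4.2(a) to $\nu$ and the subflow $\min\{\nu,S/(3C)\}$. The resulting measure $\nu'$ has mass at most $\delta$. *Tag* each eligible draft $x$ independently with probability $\nu'(x)/\nu(x)$. Call a draft *special* if it is flagged or tagged. The expected number $\beta$ of special drafts is at most $3\delta$.

The rule $\Gamma'$ selects the first flagged draft, or failing that the first tagged draft. If no draft is special, it replaces each draft independently, with probability $\beta/K$, by a fresh labeled draft conditioned to be special. It then runs $\Gamma^*$, and follows it if it selects a draft that was not replaced. Otherwise it abstains.

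With probability at least $1-\beta$, no original draft is special. Conditional on this event, the modified tuple has the law of an unconditioned labeled tuple. So $\Gamma'$ selects a non-special extension of $v$ with at least $1-\beta$ times the probability that $\Gamma^*$ does.

A special draft is selected whenever it is the only special draft. So $\Gamma'$ selects a special extension of $v$ with probability at least $1-\beta$ times the expected number of such extensions. That expectation is at least the probability that $\Gamma^*$ selects one, and it is also at least $\nu'(v)$.

Consequently $s\ge(1-3\delta)(1-2\delta)f^*\ge f$. For light $v$, we also get $s(v)\ge(1-3\delta)S(v)/(3C)\ge S(v)/(4C)$. ∎

### C.3 Bounds on the Scores

The estimate of $r_t(v)$ has expected absolute error at most $\zeta Kq(v)$. An estimated minimizer exceeds the true minimum by at most the sum of the estimation errors. Hence

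$$\begin{aligned}\int g_t\,dr_t&=\sum_u\mathbb E\big[r_t(\kappa_t(u))\,p(u|\kappa_t(u))\big]\\&\le F(r_t)+\zeta K\sum_v q(v)\sum_{u\succeq v}p(u|v)\\&\le F(r_t)+\delta.\end{aligned}\tag{6}$$

For a bound in the other direction, define

$$c_t(v)=\sum_{u\succeq v}f(u)\,\mathbb P(\kappa_t(u)=v).$$

Since $f$ is admissible and $f\le\bar f$,

$$\sum_vc_t(v)=(1-5\delta)\mathrm{OPT},\qquad c_t(v)\le f(v)y_t(v),\qquad\sum_{v'\succeq v}c_t(v')\le S(v).\tag{7}$$

Let $g_t^\circ(x)$ be the sum of $y_t(v)$ over the light prefixes of $x$. By (5) and (7),

$$\int(g_t-g_t^\circ)\,dr_t\ge\sum_{v\text{ heavy}}c_t(v).\tag{8}$$

Next, let $h(x)$ be the sum of $c_t(v)/s(v)$ over the light prefixes of $x$, with $0/0=0$. By Lemma C.1 and (7), we have $h\le g_t^\circ$ and $\int h\,ds=\sum_{v\text{ light}}c_t(v)$. Expanding the square gives

$$\int h^2\,ds\le2\sum_{v\text{ light}}\frac{c_t(v)}{s(v)}\sum_{v'\succeq v}c_t(v')\le8C\sum_{v\text{ light}}c_t(v).$$

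The function $\phi(z)=\eta^{-1}\log(1+\eta z)$ is increasing, and $z-\eta z^2/2\le\phi(z)\le z$ for $z\ge0$. Since $4\eta C=\delta$,

$$\int\phi(g_t^\circ)\,ds\ge\int\phi(h)\,ds\ge(1-\delta)\sum_{v\text{ light}}c_t(v).\tag{9}$$

### C.4 Proof of Lemma 4.3

Run $\Gamma_1,\dots,\Gamma_N$ and $\Gamma'$ on the same drafts $x_1,\dots,x_K$, with the same eligible set $E$ and the same flags. Draw each score $\hat g_t(x_k)$ once and share it among all later rounds. This coupling preserves the law of each rule.

Let $X_t$ be the choice of $\Gamma_t$. Condition on the drafts, their labels and the choice of $\Gamma'$. First suppose that no draft is flagged and that $\Gamma'$ selects $k^*\in E$. Put

$$W_t(k)=\prod_{j<t}(1+\eta\hat g_j(x_k)),\qquad W_t=\sum_{k\in E}W_t(k).$$

Since $\log(1+z)\le z$ and $W_{N+1}\ge W_{N+1}(k^*)$,

$$\sum_t\sum_{k\in E}\frac{W_t(k)}{W_t}\hat g_t(x_k)\ge\frac1\eta\log\frac{W_{N+1}}{W_1}\ge\sum_t\phi(\hat g_t(x_{k^*}))-\frac{\log|E|}\eta.$$

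The scores of round $t$ are unbiased and independent of the weights $W_t(k)$. Their variance is at most $1$ and $\phi''\ge-\eta$, so $\mathbb E\phi(\hat g_t)\ge\phi(g_t)-\eta/2$. Averaging over the scores and using $g_t\ge g_t^\circ$ gives

$$\frac1N\sum_t\mathbb E\,g_t(X_t)\ge\frac1N\sum_t\phi(g_t^\circ(x_{k^*}))-\frac\eta2-\frac{\log(1+|E|)}{\eta N}.$$

On the left, $g_t(X_t)=g_t^\circ(X_t)$ unless some eligible heavy draft is unflagged. That event has unconditional probability at most $K\zeta$. As $g_t\le(L+1)^2$, replacing $g_t$ by $g_t^\circ$ costs at most $\delta$ in expectation.

Two cases remain. If some draft is flagged, all the rules select the same draft, and $g_t^\circ\ge\phi(g_t^\circ)$. If $\Gamma'$ abstains, the outcome contributes nothing to integrals against $s$.

Now remove the conditioning. Since $\mathbb E|E|\le\delta^{-2}$, Jensen's inequality gives

$$\frac1N\sum_t\int g_t^\circ\,dr_t\ge\frac1N\sum_t\int\phi(g_t^\circ)\,ds-\frac\eta2-\frac{\log(1+\delta^{-2})}{\eta N}-\delta.$$

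By (4), the logarithmic term is at most $\delta^3/\eta=4\delta\hat U\le16\delta\,\mathrm{OPT}$. Also $\eta\le\delta$ and $\mathrm{OPT}\ge1$. Combining the last display with (6)–(9) yields

$$\frac1N\sum_tF(r_t)\ge(1-\delta)(1-5\delta)\mathrm{OPT}-16\delta\,\mathrm{OPT}-3\delta\ge(1-25\delta)\mathrm{OPT}.\qquad∎$$

### C.5 Proof of Theorem 4.4

Take $\delta=\varepsilon/28$. For every value of $\hat U$, the uniform mixture of the $\Gamma_t$ is a selection rule. Theorem 3.2 therefore gives validity conditional on $\hat U$, and hence unconditionally.

The event $U\le\hat U\le2U$ has probability at least $1-\delta$. By Lemma 4.3, concavity of $F$ and Theorem 3.2, the block efficiency is at least

$$(1-\delta)^3(1-25\delta)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

There is a fixed polynomial $B$ in $K$, $L$ and $1/\delta$ such that one run of $\Gamma_t$ makes at most $B$ direct probes and at most $B$ calls to each earlier rule. Its total probe count satisfies

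$$Q_t\le B\Big(1+\sum_{j<t}Q_j\Big),$$

so $Q_t\le(B+1)^t$. The same recursion bounds the running time, with an extra factor $|\mathcal V|$. Algorithm 1 multiplies these costs by a polynomial, and $N=O(\varepsilon^{-3}\log(2/\varepsilon))$. ∎

## D. Proof of the Value Gap

We prove Lemma 5.2 through the following claim, by induction on $j$. Note that $\beta_j+\sigma_j\le\sigma_0$.

**Claim.** A level-$j$ gadget of type $\theta$ has a solution with root budget $b^*=\beta_j+\theta\sigma_j$, with $D\le o_j+\sigma_0$ and with $b\le2\sigma_0$. Its reward $R_{j,\theta}$ depends only on $j$ and $\theta$. Moreover, every solution with root budget $b_0$ has reward

$$R\le R_{j,\theta}+\pi_j(b_0-b^*)-a_j|b_0-b^*|.\tag{10}$$

**Level $0$.** Let $b_\pm$ and $D_\pm$ be the values at the two leaves. The constraints at the leaves and the root give

$$D_-\le o_0-\theta\sigma_0+b_-,\qquad D_+\le o_0+\min\{b_0,\theta\sigma_0\}+b_+.$$

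Hence

$$R\le o_0-\tfrac12\theta\sigma_0+b_0+\tfrac12\min\{b_0,\theta\sigma_0\}.$$

Equality holds for $b_-=2\theta\sigma_0$, $b_+=0$ and $D\equiv o_0+\theta\sigma_0$. The right side has slopes $\pi_0+a_0=3/2$ and $\pi_0-a_0=1$ on the two sides of $b_0=\theta\sigma_0$. This is (10).

**Level $j+1$.** For a search node $v$, let $m(v)$ be the fraction of the terminals below it with label $1$. Put $b^\circ(v)=\beta_j+\sigma_jm(v)$.

Let $e$ be a uniform terminal, and let $M$ be the minimum of $m$ on the search path to $e$. This minimum is attained at one of three nodes: the search root, the ancestor of $e$ at depth $2t-1$, or $e$ itself. The arrays give its distribution:

| | $M=0$ | $M=1/4$ | $M=1/2$ |
|---|---|---|---|
| $\theta=0$ | $1/2$ | $1/8$ | $3/8$ |
| $\theta=1$ | $1/2$ | $0$ | $1/2$ |

Take any solution, and let $J=\mathbb E|b(e)-b^\circ(e)|$. Both $b$ and $b^\circ$ are martingales along the search path. So the expected value of $|b-b^\circ|$ at each of the three nodes is at most $J$. The constraints at these nodes and at the gadget root give

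$$\mathbb E D(e)\le o_{j+1}+\mathbb E\min\{b_0,\beta_j+\sigma_jM\}+3J.$$

Apply (10) to the lower gadgets. Their average reward is at most a constant plus $\pi_j\mathbb Eb(e)-a_jJ$. The sink has reward at most $\pi_j(o_{j+1}+b(\mathrm{sink}))$.

Each of the two branches has probability $1/2$, and terminals have weight $a_j/3$. So the terms in $J$ cancel, and

$$R\le\mathrm{const}+\pi_jb_0+\frac{a_j}6\,\mathbb E\min\{b_0,\beta_j+\sigma_jM\}.\tag{11}$$

The constant depends only on $j$, because exactly half of the terminals have each label.

We now attain equality in (11) at

$$b^*=\beta_j+\tfrac14(1+\theta)\sigma_j=\beta_{j+1}+\theta\sigma_{j+1}.$$

Set $b=b^\circ$ on the search tree. Give the sink the budget $\beta_j+\theta\sigma_j/2$, which lies in $[0,b^*]$. The root budget is then $b^*$. On the new nodes, let $D$ be $o_{j+1}$ plus the running minimum of $b$ from the gadget root. In the lower gadgets, use the solutions from the induction hypothesis. Those have $D\le o_j+\sigma_0=o_{j+1}$, so $D$ is nonincreasing. The claimed bounds on $D$ and $b$ hold, and every inequality leading to (11) is tight.

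The last term of (11) is concave in $b_0$. At $b^*$, its left derivative is $a_j/12$ for both types. Its right derivative is $a_j/16$ for $\theta=0$ and $0$ for $\theta=1$. Since

$$\pi_j+\frac{a_j}{12}=\pi_{j+1}+a_{j+1},\qquad\pi_j+\frac{a_j}{16}=\pi_{j+1}-a_{j+1},$$

inequality (10) follows at level $j+1$. This proves the claim.

By (10), the value at any price $\pi\in[\pi_d-a_d,\pi_d+a_d]$ is $R_{d,\theta}-\pi(\beta_d+\theta\sigma_d)$. The difference between the two types is affine in $\pi$, with slope of magnitude $\sigma_d$. So it has magnitude at least $a_d\sigma_d$ at one endpoint. Finally, $2\sigma_0\le1/8$. ∎

## E. Proof of the Inspection Bound

We prove Lemma 5.3. For each $j$, we construct a randomized simulator that answers inspections exactly as a random level-$j$ gadget of type $\theta$ would. It makes no use of $\theta$ until an explicit step at which it *reads* $\theta$. For either type and every adaptive inspection strategy, it will satisfy

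$$\mathbb P(\text{read})\le(2/k)^j\,\mathbb E[\text{number of inspections}].\tag{12}$$

At level $0$, the simulator reads $\theta$ at the first inspection.

At level $j+1$, it draws $t$ and runs an independent level-$j$ simulator for each terminal. When one of these reads its type, we say that the label of that terminal is *requested*. Two terminals *split at block $i$* if their search paths first differ at depth $2i-1$ or $2i$.

Suppose no two requested terminals split at block $t$. Then any two of them either share their depth-$2t$ ancestor or have different depth-$(2t-2)$ ancestors. So each requested label is a copy of an earlier label or a fresh fair bit, and it can be supplied without $\theta$. At the first request that creates a split at block $t$, the simulator reads $\theta$. It then samples all remaining labels conditional on those already supplied.

This process has the same law as drawing all labels in advance. In that description, condition on the labels. Each lower simulator then faces an adaptive strategy whose randomness is independent of its own. Let $I$ be the total number of requests. Summing (12) over the lower simulators gives

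$$\mathbb EI\le(2/k)^j\,\mathbb E[\text{number of inspections}].$$

Now fix the randomness of the strategy and of the lower simulators. The block $t$ is still uniform. Each request is determined by the labels returned before it, so the first $k$ requests form a binary decision tree with fewer than $2^k$ vertices. This tree does not depend on $t$.

Adding one terminal to a set of terminals creates at most one new branch point, and hence at most one new splitting block. So fewer than $2^k$ values of $t$ can cause a read within the first $k$ requests. If the decision tree is empty, then $I=0$ and there is no read. Therefore

$$\mathbb P(\text{read})\le\frac{2^k}n\,\mathbb P(I\ge1)+\mathbb P(I>k)\le\frac2k\,\mathbb EI.$$

This proves (12) at level $j+1$.

Finally, the runs for the two types can be coupled so that they agree until $\theta$ is read. A procedure that succeeds with probability $2/3$ for both types must therefore cause a read with probability at least $1/3$. Apply (12) with $j=d$. ∎

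## F. Proof of the Probe Lower Bound

We prove Theorem 5.4. Fix $K\ge2$, and let $z_0=1-K^{-1/(K-1)}$. Then

$$z_0\le\tfrac12,\qquad\psi'(z_0)=1,\qquad\tfrac12\le\psi(z_0)\le1-\tfrac1{2K}.$$

Take a level-$d$ gadget, with $\pi$ and $\Delta$ as in Lemma 5.2. Each downward path has at most $\ell=d(2n+2)+2$ nodes and total weight at most $2$. Also $1\le\pi\le2$. Put

$$\mu=\frac\Delta{16K^2},\qquad\Lambda=12\cdot96^d\,\lceil\ell/\Delta\rceil.$$

Then $\Lambda\pi$ and all the numbers $\Lambda w(v)$ are integers.

### F.1 The Instance

A *chain* is a run of consecutive prefixes along which both models move deterministically. Two branches leave the empty prefix.

- Branch $A$ is a chain of $\Lambda\pi$ prefixes, each with $p$-mass $\psi(z_0)$ and $q$-mass $z_0$.
- Branch $B$ is a copy of the gadget. Node $v$ becomes a chain of $1+\Lambda w(v)$ prefixes, each with $p$-mass $\mu P(v)$ and $q$-mass $\mu P(v)o(v)$.

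By the offset condition and the choice of $\mu$, the children of a prefix never receive more mass than the prefix has. Send all unassigned target mass to a token $\bot_p$ and all unassigned draft mass to a different token $\bot_q$. At every prefix not described above, $p$ emits $\bot_p$ and $q$ emits $\bot_q$. Four branching tokens and these two suffice.

Assume $L\ge3\Lambda$. Only the empty prefix and the chain prefixes have positive mass under both models. So a valid algorithm has $\tau+1\le3\Lambda$ almost surely.

### F.2 Its Optimal Value

Put $O_\theta=1+\Lambda\pi\psi(z_0)+\mu\Lambda V_\theta$. We show that

$$|\mathrm{OPT}-O_\theta|\le\mu\Lambda\Delta/8.\tag{13}$$

We identify each gadget node with the first prefix of its chain, and likewise for $A$.

*Upper bound.* Let $r=q^\Gamma$. The function $f_r$ is constant along each chain. Define

$$D(v)=\frac{f_r(v)}{\mu P(v)},\qquad b(v)=\frac1{\mu P(v)}\sum_{x\succeq v}(r(x)-q(x))^+,$$

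where the sum is over paths. Then $D$ is nonincreasing and lies in $[0,1]$, and $D\le o+b$. Each $b(v)$ is at least the average of $b$ over the children of $v$. Raising budgets below the root, from the top down, gives a solution with the same reward $R$ and the same root budget $b_0$.

Let $T$ be the set of paths in branch $B$ with $r>q$. By (1) and concavity of $\psi$,

$$r(A)+r(T)\le\psi(z_0+q(T))\le\psi(z_0)+q(T).$$

Since $r(T)-q(T)=\mu b_0$, this gives $r(A)\le\psi(z_0)-\mu b_0$. Hence

$$F(r)\le1+\Lambda\pi(\psi(z_0)-\mu b_0)+\mu\Lambda R+\mu\ell\le O_\theta+\mu\Lambda\Delta/8.$$

*Lower bound.* Let $(D,b)$ be the optimal solution from Lemma 5.2, with root budget $b_0$. It has $b\le o/2$. Define an admissible function $f$ as follows:

- $f(\emptyset)=1$;
- $f=\psi(z_0)-\mu b_0-K^2\mu^2$ on chain $A$;
- $f=\mu P(v)D(v)$ on the chain of $v$;
- $f=0$ elsewhere.

For an antichain $T$ in branch $B$, we have $q(T)\le\mu$. Since $D\le o+b$ and $b$ is a nonnegative martingale,

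$$f(T)\le q(T)+\min\{\mu b_0,\;q(T)/2\}.$$

As $\psi(z)\ge2z-z^2\ge3z/2$ for $z\le1/2$, this gives $f(T)\le\psi(q(T))$. If one prefix of chain $A$ is added to $T$, then $|\psi''|\le K^2$ gives

$$f(A)+f(T)\le\psi(z_0)+q(T)-K^2\mu^2\le\psi(z_0+q(T)).$$

Together with the trivial antichain $\{\emptyset\}$, these cases cover the support of $f$. So Lemma 4.2(b) applies with every draft marked, and

$$\mathrm{OPT}\ge\sum_uf(u)\ge O_\theta-2\Lambda K^2\mu^2=O_\theta-\mu\Lambda\Delta/8.$$

This proves (13).

### F.3 From a Verifier to a Test

Suppose $\varepsilon\le\mu\Delta/24$. Let a valid algorithm attain $(1-\varepsilon)\mathrm{OPT}$ on all these instances, using at most $Q$ off-path probes in expectation on each.

By (13) and $\mathrm{OPT}\le3\Lambda$, its block efficiency is within $\mu\Lambda\Delta/4$ of $O_\theta$. By Lemma 5.2, $|O_1-O_0|\ge\mu\Lambda\Delta$. By Chebyshev's inequality, the average of $\tau+1$ over $O((\mu\Delta)^{-2})$ independent runs on the same instance identifies $\theta$ with probability at least $2/3$.

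Only probes at the roots of level-$0$ gadgets have answers that are not known in advance, and each can be answered with one inspection. Sampling the $K$ drafts and supplying their on-path values takes at most $K$ inspections per run. Lemma 5.3 therefore gives

$$Q+K\ge c_K\,\Delta^4\,(k/2)^d,\tag{14}$$

where $c_K>0$ depends only on $K$.

It remains to choose the parameters. There is an absolute constant $B_0>1$ such that $\Delta\ge B_0^{-d}$ and $\Lambda\le nB_0^d$ for all $d\ge1$. Take

$$k=\left\lfloor\frac{\log_2L}4\right\rfloor,\qquad d=\left\lfloor\frac{\log(1/\varepsilon)}{4\log B_0}\right\rfloor.$$

For large $L$, we have $n\le L^{1/3}$. Since $\varepsilon\ge1/L$, it follows that $3\Lambda\le3L^{7/12}\le L$. For $\varepsilon$ small in terms of $K$, we have $d\ge1$ and

$$\mu\Delta/24\ge\sqrt\varepsilon/(384K^2)\ge\varepsilon.$$

So both assumptions made above hold. Inequality (14) becomes $Q+K\ge c_K\big(k/(2B_0^4)\big)^d$. Once $L$ is large in terms of $K$, this implies

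$$Q\ge k^{d/2}\ge(1/\varepsilon)^{c\log\log L}$$

for an absolute constant $c>0$. ∎
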